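# A Coupon-Collector Proof of the Excess Risk Bound for Mean Nyström Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatalic, Carratino, De Vito and Rosasco bounded the excess risk of compressive learning from a Nyström sketch whose landmarks are drawn uniformly or by approximate leverage scores. The difficult part of their theorem is imported from two lemmas on random projections, which rest on a Bernstein inequality for operators. We give a complete proof that uses no concentration inequality for operators, matrices or vectors. We follow the amount by which the eigenvalues of a whitened residual covariance exceed one half, and show that each landmark shrinks it by a fixed factor in expectation. For uniform sampling, Markov's inequality finishes the argument. Leverage score sampling reduces to the same lemma through a scalar Chernoff bound and Poissonization. The conclusion is unchanged, and the conditions on the sketch size and the sample size are weaker.

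## 1 INTRODUCTION

In compressive learning, a dataset is replaced by the average of a feature map, and a model is fitted to this single vector (Gribonval et al. 2021). Chatalic et al. (2022) proposed Nyström features for this purpose, and their Theorem 4.1 bounds the excess risk of the resulting estimator. Its proof is a short deterministic reduction to the estimate

$$\|(I-P_m)(\Sigma+\lambda I)^{1/2}\|^2\le 3\lambda, \tag{1}$$

where $\Sigma$ is the covariance of the features and $P_m$ projects onto the span of the features of the landmarks.

That (1) holds with high probability is quoted from Rudi et al. (2015, Lemmas 6 and 7). There, a weighted empirical covariance of the landmarks is compared with $\Sigma$ through a dimension-free operator Bernstein inequality, whose standard proof relies on Lieb's concavity theorem (Tropp 2015; Minsker 2017). For leverage scores the comparison is made twice, from the distribution to the dataset and from the dataset to the landmarks, and a further estimate controls the empirical effective dimension. The later treatments that we know either quote these lemmas or take the same route (e.g. Marteau-Ferey et al. 2019; Sterge et al. 2020).

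However, (1) concerns only the *span* of the landmarks, so it is not necessary to prove that they estimate $\Sigma$. In this paper we follow the span directly, one point at a time. This gives a first-moment calculation like the one for the coupon collector. It takes place in infinite dimension from the start, and one application suffices for either sampling scheme.

The closest technique comes from the analysis of randomly pivoted Cholesky, due to Epperly (2026) for matrices and extended to operators by Fang et al. (2026). That analysis follows the trace of a convex cutoff of the residual, and our inequality (11) is the analogue of Lemma 3.3 of Fang et al. for the cutoff $(s-\frac12)_+$. We claim no novelty for this kind of potential. Those results concern pivots drawn adaptively from the current residual, and they need a preliminary bound on the residual trace. Our contribution is to observe that, after whitening, the potential contracts geometrically under *non-adaptive* sampling, and to reduce data-dependent leverage score sampling to this fact by scalar arguments. The deterministic step follows Chatalic et al. (2022) and Bourrier et al. (2014), and we include its proof.

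Sections 2 and 3 fix the notation. Section 4 states the theorem and the three lemmas from which it follows, and Appendix A contains all the proofs.

## 2 FROM RISK MINIMIZATION TO MOMENT MATCHING

Let $\pi$ be a probability distribution on a space $\mathcal X$, let $x_1,\dots,x_n$ be i.i.d. samples from $\pi$, and let $\pi_n$ be their empirical distribution. Given a hypothesis space $H$ and a loss $l$, write

$$\mathcal R(p,h)\triangleq\mathbf E_{x\sim p}\,l(x,h),\qquad \mathrm{ER}(\pi,h)\triangleq\mathcal R(\pi,h)-\inf_{h'\in H}\mathcal R(\pi,h'),$$

$$\|p-q\|_{\mathcal L}\triangleq\sup_{h\in H}|\mathcal R(p,h)-\mathcal R(q,h)|.$$

A feature map $\Phi_m:\mathcal X\to\mathbb R^m$ defines the sketching operator $\mathcal A_m(\mu)\triangleq\int\Phi_m\,d\mu$. Given a model set $\mathfrak S$ of probability distributions, the estimator is

$$\hat\pi\in\arg\min_{p\in\mathfrak S}\|\mathcal A_m(p-\pi_n)\|_2,\qquad \hat h\in\arg\min_{h\in H}\mathcal R(\hat\pi,h). \tag{2}$$

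As in the original statement, the risks are taken to be well defined and the minimizers to exist.

## 3 NYSTRÖM SKETCHES

### 3.1 The feature map

Let $\Phi$ map $\mathcal X$ into a real separable Hilbert space $\mathcal F$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\kappa(x,y)\triangleq\langle\Phi(x),\Phi(y)\rangle$ and $\mathcal A(\mu)\triangleq\int\Phi\,d\mu$. Landmarks $\tilde x_1,\dots,\tilde x_m$ with kernel matrix $\mathbf K_m$ define

$$\Phi_m(x)\triangleq(\mathbf K_m^\dagger)^{1/2}\,[\kappa(\tilde x_1,x),\dots,\kappa(\tilde x_m,x)]^T.$$

Let $T:\mathbb R^m\to\mathcal F$ have columns $\Phi(\tilde x_j)$. Then $\mathbf K_m=T^*T$ and $\Phi_m=(\mathbf K_m^\dagger)^{1/2}T^*\Phi$, and $P_m\triangleq T\mathbf K_m^\dagger T^*$ is the orthogonal projection onto the range of $T$. Hence

$$\|\mathcal A_m(\mu)\|_2=\|P_m\mathcal A(\mu)\|\le\|\mathcal A(\mu)\|. \tag{3}$$

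### 3.2 Sampling schemes

- **Uniform.** The indices of the landmarks form a uniformly random subset of $[n]=\{1,\dots,n\}$ of size $m$, independent of the data.
- **Approximate leverage scores (ALS).** Let $\mathbf K_n$ be the kernel matrix of the data. The leverage scores at level $\lambda$ are $\ell_i\triangleq(\mathbf K_n(\mathbf K_n+\lambda nI)^{-1})_{ii}$. Scores $\hat\ell_i$ are $(z,\lambda_0,\delta)$-ALS if, with probability at least $1-\delta$, they satisfy $\ell_i/z\le\hat\ell_i\le z\ell_i$ for all $i$ and at all levels $\lambda\ge\lambda_0$. Given the data and the scores, $m$ indices are drawn independently with probabilities $w_i\triangleq\hat\ell_i/\sum_j\hat\ell_j$. If all the scores vanish, $w$ is arbitrary.

## 4 THEORETICAL ANALYSIS

### 4.1 Setting and assumptions

**Assumption 1.** *$\Phi$ is measurable and $\sup_x\|\Phi(x)\|\le K$.*

Let $\Sigma\triangleq\mathbf E_{x\sim\pi}\,\Phi(x)\otimes\Phi(x)$. For a positive operator $S$ and $\lambda>0$, write $S_\lambda\triangleq S+\lambda I$. Leaving the dependence on $\lambda$ implicit, set

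$$\mathcal N_x\triangleq\langle\Phi(x),\Sigma_\lambda^{-1}\Phi(x)\rangle,\qquad \mathcal N\triangleq\mathbf E_{x\sim\pi}\,\mathcal N_x=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}),\qquad \mathcal N_\infty\triangleq\sup_x\mathcal N_x .$$

Thus $\mathcal N\le\mathcal N_\infty\le K^2/\lambda$. For $t>0$, define

$$\lambda_t\triangleq\sup_f\ \inf\{\lambda>0:\ \langle f,\Sigma_\lambda^{-1}f\rangle\le t\|f\|^2\},$$

where $f$ ranges over the nonzero vectors $\mathcal A(p-q)$ with $p,q\in\mathfrak S$. Since $\langle f,\Sigma_\lambda^{-1}f\rangle$ is continuous and decreasing in $\lambda$, each such $f$ satisfies

$$\langle f,\Sigma_\lambda^{-1}f\rangle\le t\|f\|^2\qquad\text{for every positive }\lambda\ge\lambda_t. \tag{4}$$

**Assumption 2.** *$3t\lambda_t<1$ for some $t>0$.*

**Assumption 3.** *For some $C_{\mathcal F}<\infty$, all $p,q\in\mathfrak S$ satisfy $\|p-q\|_{\mathcal L}\le C_{\mathcal F}\|\mathcal A(p-q)\|$.*

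Assumption 2 serves only to ensure that parameters $t,\lambda$ as below exist.

### 4.2 Main result

**Theorem 4.1 (Main result):** *Let Assumptions 1 to 3 hold. Fix $\delta\in(0,1)$ and $t,\lambda>0$ with $\lambda\ge\lambda_t$ and $3\lambda t<1$, and put $C\triangleq C_{\mathcal F}(1-3\lambda t)^{-1/2}$. Suppose that the landmarks are drawn either*

- *uniformly, with*
$$m\ge2\,\mathcal N_\infty\log\frac{3\mathcal N}{\delta}, \tag{5}$$
- *or from $(z,\lambda_0,\delta/2)$-ALS at level $\lambda$, with*
$$m\ge64z^2\mathcal N\log\frac{4n}{\delta},\qquad n\ge8\,\mathcal N_\infty\log\frac{4n}{\delta},\qquad\lambda_0\le\lambda\le\|\Sigma\|. \tag{6}$$

*Then, with probability at least $1-\delta$, the estimator (2) satisfies*

$$\mathrm{ER}(\pi,\hat h)\le\inf_{p\in\mathfrak S}\Big\{2\|\pi-p\|_{\mathcal L}+4C\|\mathcal A(p-\pi)\|\Big\}+4C\|\mathcal A(\pi-\pi_n)\|. \tag{7}$$

Condition (5) is understood to be void when $3\mathcal N\le\delta$.

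This statement contains Theorem 4.1 of Chatalic et al. (2022), whose conclusion is exactly (7). For uniform sampling, they require

$$m\ge\max(67,5\mathcal N_\infty)\log\frac{4K^2}{\lambda\delta},$$

which implies (5) because $\mathcal N\le K^2/\lambda$. For ALS, they require

$$m\ge\max(334,78z^2\mathcal N)\log\frac{16n}{\delta},\qquad \max\Big(\lambda_0,\frac{19K^2}{n}\log\frac{4n}{\delta}\Big)\le\lambda\le\|\Sigma\|,$$

which implies (6) because $\mathcal N_\infty\le K^2/\lambda$. Their additional condition $n\ge1655K^2+233K^2\log(4K^2/\delta)$ is not needed.

### 4.3 Idea of the proof

Call a set $Z\subset\mathcal X$ **deficient** if some $g\in\mathcal F$ satisfies

$$g\perp\Phi(x)\ \text{ for all }x\in Z\qquad\text{and}\qquad\langle g,\Sigma g\rangle>2\lambda\|g\|^2. \tag{8}$$

A set of indices is called deficient if the corresponding set of data points is. Every subset of a deficient set is deficient, and (1) says precisely that the landmarks are not deficient. The deterministic step is the following.

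**Lemma 4.1:** *Let Assumptions 1 and 3 hold, with $t,\lambda,C$ as in Theorem 4.1. If the landmarks are not deficient, then (7) holds.*

The next lemma takes the place of operator concentration.

**Lemma 4.2:** *Let $\rho>0$, and let $(x_i,\xi_i)_{i\le k}$ be independent pairs with $x_i\sim\pi$, $\xi_i\in\{0,1\}$ and $\mathbf P(\xi_i=1\mid x_i)\ge\rho\,\mathcal N_{x_i}$. Then*

$$\mathbf P\big(\{x_i:\xi_i=1\}\text{ is deficient}\big)\le3\,\mathcal N e^{-\rho k/2}.$$

If $\Phi(x)$ is uniform on $d$ orthonormal vectors, the expected number of vectors not yet seen is multiplied by $1-1/d$ at each draw. In general, we replace this number by the total excess over $\frac12$ of the eigenvalues of the whitened covariance, compressed to the directions not yet seen. Each direction that contributes has second moment at least $\frac12$, so a new point removes a fixed fraction of the excess on average.

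Taking all $\xi_i=1$ settles uniform sampling. Under ALS, the chance of selecting $x_i$ depends on the whole dataset. The last lemma bounds it from below by a function of $x_i$ alone.

**Lemma 4.3:** *Let $\tau\ge1$, $n\ge8\mathcal N_\infty\tau$ and $\lambda\le\|\Sigma\|$. With probability at least $1-(n+1)e^{-\tau}$,*

$$\ell_i\ \ge\ \frac{\mathcal N_{x_i}}{8n\mathcal N}\sum_{j=1}^n\ell_j\qquad\text{for all }i\in[n], \tag{9}$$

*and $\ell_i=0$ only if $\mathcal N_{x_i}=0$.*

Making the number of draws Poisson, a classical device for occupancy problems, then makes the selections independent, and Lemma 4.2 applies.

## 5 CONCLUSION AND PERSPECTIVES

The excess risk bound for mean Nyström embeddings follows from the spectral theorem and scalar probability. The argument establishes (1) under (5) or (6) with no assumption on the model, so it can be used in other analyses that need this projection estimate. It does not give a two-sided approximation of $\Sigma$ by the covariance of the landmarks, which is the stronger property used in preconditioning.

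## A PROOFS

### A.1 The deterministic step

**Proof of Lemma 4.1:** Take $p,q\in\mathfrak S$, and put $f=\mathcal A(p-q)$ and $g=f-P_mf$. Since the landmarks are not deficient, $\langle g,\Sigma_\lambda g\rangle\le3\lambda\|g\|^2$. By Cauchy–Schwarz and (4),

$$\|g\|^4=\langle g,f\rangle^2\le\langle g,\Sigma_\lambda g\rangle\,\langle f,\Sigma_\lambda^{-1}f\rangle\le3\lambda t\,\|g\|^2\|f\|^2 .$$

Hence $\|P_mf\|^2=\|f\|^2-\|g\|^2\ge(1-3\lambda t)\|f\|^2$. Assumption 3 and (3) now give $\|p-q\|_{\mathcal L}\le C\|\mathcal A_m(p-q)\|_2$. Take $q=\hat\pi$. By the triangle inequality, the minimality of $\hat\pi$ and (3),

$$\|p-\hat\pi\|_{\mathcal L}\le2C\|\mathcal A_m(p-\pi_n)\|_2\le2C\|\mathcal A(p-\pi)\|+2C\|\mathcal A(\pi-\pi_n)\|.$$

Finally, $\hat h$ minimizes $\mathcal R(\hat\pi,\cdot)$, so $\mathrm{ER}(\pi,\hat h)\le2\|\pi-\hat\pi\|_{\mathcal L}\le2\|\pi-p\|_{\mathcal L}+2\|p-\hat\pi\|_{\mathcal L}$. Taking the infimum over $p$ gives (7). ∎

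### A.2 The coupon-collector lemma and uniform sampling

**Proof of Lemma 4.2:** Let $\psi_i=\Sigma_\lambda^{-1/2}\Phi(x_i)$ and $B=\mathbf E\,\psi_i\otimes\psi_i=\Sigma\Sigma_\lambda^{-1}$. Then $0\preceq B\preceq I$, $\operatorname{tr}B=\mathcal N$ and $\|\psi_i\|^2=\mathcal N_{x_i}$. Put $u_i=\xi_i\psi_i/\|\psi_i\|$, with $u_i=0$ if $\psi_i=0$. These vectors are independent, and the hypothesis gives $\mathbf E\,u_i\otimes u_i\succeq\rho B$.

Let $Q_i$ be the orthogonal projection onto $\{u_1,\dots,u_i\}^\perp$, with $Q_0=I$, and consider the positive part

$$W_i\triangleq\big(Q_iBQ_i-\tfrac12I\big)_+=\sum_a\big(\beta_a-\tfrac12\big)\,e_a\otimes e_a .$$

Here the $e_a$, which depend on $i$, are the finitely many orthonormal eigenvectors of $Q_iBQ_i$ with eigenvalues $\beta_a>\frac12$. They lie in the range of $Q_i$, so $\langle e_a,Be_a\rangle=\beta_a$. In particular,

$$\operatorname{tr}(BW_i)=\sum_a\big(\beta_a-\tfrac12\big)\beta_a\ge\tfrac12\operatorname{tr}W_i. \tag{10}$$

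For $i\ge1$, the $e_a$ also lie in the range of $Q_{i-1}$, and $Q_{i-1}BQ_{i-1}-\frac12I\preceq W_{i-1}$. Moreover, $u_i$ is either zero or a unit vector orthogonal to every $e_a$. Therefore

$$\operatorname{tr}W_i=\sum_a\big\langle e_a,(B-\tfrac12I)e_a\big\rangle\le\sum_a\langle e_a,W_{i-1}e_a\rangle\le\operatorname{tr}W_{i-1}-\langle u_i,W_{i-1}u_i\rangle .$$

Averaging over $u_i$ and applying (10) to $W_{i-1}$, we obtain

$$\mathbf E[\operatorname{tr}W_i\mid u_1,\dots,u_{i-1}]\le\operatorname{tr}W_{i-1}-\rho\operatorname{tr}(BW_{i-1})\le e^{-\rho/2}\operatorname{tr}W_{i-1}. \tag{11}$$

Since $(\beta-\frac12)_+\le\beta/2$ on $[0,1]$, we have $\operatorname{tr}W_0\le\mathcal N/2$. Thus $\mathbf E\operatorname{tr}W_k\le\frac12\mathcal Ne^{-\rho k/2}$.

Suppose that the selected points are deficient. Take $g$ as in (8) and let $v=\Sigma_\lambda^{1/2}g$. Then $v$ is orthogonal to every $u_i$, and

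$$\langle v,Bv\rangle=\langle g,\Sigma g\rangle>\tfrac23\langle g,\Sigma_\lambda g\rangle=\tfrac23\|v\|^2 .$$

So $Q_kBQ_k$ has an eigenvalue above $\frac23$, and $\operatorname{tr}W_k>\frac16$. By Markov's inequality, this has probability at most $3\mathcal Ne^{-\rho k/2}$. ∎

**Proof of Theorem 4.1 for uniform sampling:** If $\Sigma=0$, no set is deficient and Lemma 4.1 applies. Otherwise $\mathcal N_\infty>0$. The selected indices are distinct and independent of the data, so the landmarks are i.i.d. with law $\pi$. Apply Lemma 4.2 with $k=m$, $\xi_i=1$ and $\rho=1/\mathcal N_\infty$. The landmarks are deficient with probability at most $3\mathcal Ne^{-m/(2\mathcal N_\infty)}$, which is at most $\delta$ by (5). Lemma 4.1 concludes. ∎

*Remark.* The original condition on $m$ also suffices for $m\le n$ uniform draws *with* replacement. Given the earlier indices and landmarks, draw $i$ is a fresh sample from $\pi$ with probability at least $1-\frac{i-1}{n}$. So (11) holds at step $i$ with $\rho=(1-\frac{i-1}n)/\mathcal N_\infty$, and the failure probability is at most $3\mathcal Ne^{-m/(4\mathcal N_\infty)}$.

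### A.3 Leverage score sampling

We use the scalar Chernoff bound in the following form. If the $Y_j\in[0,b]$ are independent, then

$$\sum_jY_j\le2\sum_j\mathbf EY_j+b\tau\qquad\text{with probability at least }1-e^{-\tau}. \tag{12}$$

Indeed, $e^y\le1+2y$ on $[0,1]$ gives $\mathbf E\exp(\sum_jY_j/b)\le\exp(2\sum_j\mathbf EY_j/b)$, and Markov's inequality applies.

**Proof of Lemma 4.3:** Let $\phi_i=\Phi(x_i)$ and $\hat\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i$. If $U:\mathbb R^n\to\mathcal F$ has columns $\phi_i$, then $\mathbf K_n(\mathbf K_n+\lambda nI)^{-1}=U^*(UU^*+\lambda nI)^{-1}U$. Hence

$$n\ell_i=\langle\phi_i,\hat\Sigma_\lambda^{-1}\phi_i\rangle .$$

In particular, $\ell_i=0$ only if $\phi_i=0$, in which case $\mathcal N_{x_i}=0$.

*Each score is large.* One test vector suffices, as in the variational description of leverage scores (see Pauwels et al. 2018). Fix $i$ and condition on $x_i$. We may assume $\mathcal N_{x_i}>0$, since (13) below is otherwise trivial. Let $g=\Sigma_\lambda^{-1}\phi_i/\sqrt{\mathcal N_{x_i}}$. Then $\langle g,\Sigma_\lambda g\rangle=1$, so $\langle g,\phi_j\rangle^2\le\mathcal N_\infty$ for every $j$ by Cauchy–Schwarz. Apply (12) to the terms $\langle g,\phi_j\rangle^2$ with $j\ne i$, and bound the remaining term by $\mathcal N_\infty$. With probability at least $1-e^{-\tau}$,

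$$\langle g,\hat\Sigma_\lambda g\rangle\le\lambda\|g\|^2+2\langle g,\Sigma g\rangle+\frac{(\tau+1)\mathcal N_\infty}{n}\le\frac94 .$$

On this event, Cauchy–Schwarz gives

$$\mathcal N_{x_i}=\langle g,\phi_i\rangle^2\le\langle g,\hat\Sigma_\lambda g\rangle\,n\ell_i\le\tfrac94\,n\ell_i. \tag{13}$$

*Their sum is small.* Let $S=\Sigma+\hat\Sigma$. Inversion reverses the order of positive invertible operators, and $SS_\lambda^{-1}=I-\lambda S_\lambda^{-1}$. Hence

$$\sum_j\ell_j=\operatorname{tr}(\hat\Sigma\hat\Sigma_\lambda^{-1})\le\operatorname{tr}(SS_\lambda^{-1})\le\operatorname{tr}(S\Sigma_\lambda^{-1})=\mathcal N+\frac1n\sum_j\mathcal N_{x_j}.$$

By (12), with probability at least $1-e^{-\tau}$ the right side is at most $3\mathcal N+\frac18$. This is at most $\frac{13}4\mathcal N$, because $\lambda\le\|\Sigma\|$ forces $\mathcal N\ge\frac12$. Since $\frac94\cdot\frac{13}4<8$, a union bound over these $n+1$ events gives (9). ∎

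**Proof of Theorem 4.1 for ALS sampling:** Set $\tau=\log(4n/\delta)>1$ and $r_i=2\tau\mathcal N_{x_i}/n$. By (6), $r_i\le\frac14$. Let $\omega_1,\dots,\omega_n$ be uniform on $[0,1]$, independent of each other and of everything else, and put $J=\{i:\omega_i\le r_i\}$. Lemma 4.2 with $k=n$ and $\rho=2\tau/n$ gives

$$\mathbf P(J\text{ deficient})\le3\mathcal Ne^{-\tau}. \tag{14}$$

We compare the landmarks with $J$. Let $E$ be the event that the ALS inequalities and the conclusion of Lemma 4.3 both hold, so that $\mathbf P(E^c)\le\delta/2+(n+1)e^{-\tau}$. On $E$ we have $w_i\ge\mathcal N_{x_i}/(8z^2n\mathcal N)$ for all $i$, and therefore $mw_i/2\ge2r_i$ by (6).

Fix data and scores in $E$, and write $\mathbf P'$ for the conditional probability. Extend the draws from $w$ to an infinite i.i.d. sequence. Let $J_k$ be the set of indices seen in the first $k$ draws, so that the landmarks are indexed by $J_m$. Let $M$ be an independent Poisson variable with mean $m/2$. Markov's inequality gives $\mathbf P'(M\le m)\ge\frac12$, and $J_M\subset J_m$ when $M\le m$. By the independence of $M$,

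$$\mathbf P'(J_m\text{ deficient})\le2\,\mathbf P'(J_M\text{ deficient}).$$

The numbers of occurrences of the indices in the first $M$ draws have joint generating function $\prod_i\exp(\frac m2w_i(s_i-1))$. They are thus independent Poisson variables with means $mw_i/2$, and $J_M$ has the same conditional law as $\{i:\omega_i\le1-e^{-mw_i/2}\}$. This set contains $J$, because $1-e^{-2r}\ge r$ for $0\le r\le\frac12$. Consequently

$$\mathbf P'(J_m\text{ deficient})\le2\,\mathbf P'(J\text{ deficient}).$$

Integrating over $E$ and using (14), we get

$$\mathbf P(J_m\text{ deficient})\le\frac\delta2+(n+1+6\mathcal N)\,e^{-\tau}\le\frac\delta2+2n\cdot\frac{\delta}{4n}=\delta,$$

since $1+6\mathcal N\le8\mathcal N\le n$ by $\mathcal N\ge\frac12$ and (6). Lemma 4.1 concludes. ∎
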